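\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\A}{\mathcal A}

\begin{document}

\title{The active set phase for control constrained elliptic optimal control problems: mesh independence and a $\sqrt{\log(1/h)}$ law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-phase strategy of Song and Yu solves a box-constrained elliptic control problem with piecewise linear controls by a first-order method followed by the primal-dual active set (PDAS) method. Because of the consistent mass matrix, the known mesh-independence theory does not cover the second phase. We analyze this phase on quasi-uniform meshes in two and three dimensions, under a strict complementarity condition on the continuous problem. There is a switching tolerance independent of the mesh size $h$, after which the PDAS method reaches accuracy $O(h^{3/2})$ in $O(\log\log(1/h))$ steps and converges at a mesh-independent linear rate. Exact termination takes longer. If the data are perturbed by Gaussian noise of size $h$, then with probability $1-O(h)$ the method terminates in $O(\sqrt{\log(1/h)})$ steps. This order is sharp, even if the initial active sets are read from the exact discrete adjoint state. With a lumped control cost, a bounded number of steps suffices from such a start.
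\end{abstract}

\section{Introduction}
We consider the optimal control problem
\begin{equation}\label{P}
\left\{\begin{aligned}
&\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\
&\qquad{\rm s.t.}\quad -\Delta y=u+y_c\ \text{ in }\Omega,\qquad a\le u\le b\ \text{ a.e. in }\Omega,
\end{aligned}\right.\tag{P}
\end{equation}
where $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polytope, $y_c,y_d\in L^2(\Omega)$, $\alpha>0$, and $a<b$ are real numbers.

Song and Yu \cite{SY} discretize the state and the control by continuous piecewise linear elements and solve the discrete problem in two phases; see also \cite{SYWZ}. Phase-I is a heterogeneous alternating direction method of multipliers. Phase-II is the primal-dual active set (PDAS) method. Their analysis concerns Phase-I. For Phase-II they appeal to superlinear convergence in function space, and they observe between 8 and 12 steps on all their meshes. We ask how accurate Phase-I must be, and how many steps Phase-II then needs, as $h\to0$.

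We first recall what is known in function space. The PDAS method is due to Bergounioux, Ito and Kunisch \cite{BIK}. It is a semismooth Newton method and converges locally superlinearly \cite{HIK,U}. Hinterm\"uller and Ulbrich \cite{HU} proved that, under strict complementarity, any prescribed contraction factor is attained on a mesh-independent neighbourhood of the solution. Their framework requires a pointwise projection formula for the discrete control. Such a formula holds for piecewise constant controls and for the variational discretization \cite{HV}. It fails in \cite{SY}, where the mass matrix couples neighbouring nodes with a strength that does not decrease with $h$. Growth of PDAS iteration counts under refinement was recently studied for obstacle and Signorini problems \cite{PH}. There, unlike for \eqref{P}, the method is not a Newton method in function space.

Next we recall the finite-dimensional results. Local convergence holds on each mesh \cite{HIK}, but on a neighbourhood that depends on the mesh. The norm condition of \cite{GBRS,BFP} gives global linear convergence for one-sided constraints and a symmetric Hessian of condition number less than $4$. The diagonally scaled mass matrix alone has condition number up to $n+2$, that is, $4$ or $5$ \cite{W}. So this condition gives no uniform rate, even for very large $\alpha$.

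Our answer has three parts.
\begin{enumerate}
\item A switching tolerance independent of $h$ suffices, for every $\alpha>0$. Phase-II then reaches accuracy $O(h^{3/2})$, the order of the discretization error observed in \cite{SY}, in $O(\log\log(1/h))$ steps. It converges at a mesh-independent linear rate (Theorem \ref{thm:mesh}).
\item If the linear term of the discrete problem is perturbed by independent Gaussian variables of size $h$, then with probability $1-O(h)$ Phase-II finds the exact discrete solution in $O(\sqrt{\log(1/h)})$ steps (Theorem \ref{thm:upper}).
\item In the same model, Phase-II needs at least $c\sqrt{\log(1/h)}$ steps, even when its initial active sets come from an adjoint state with error $O(h)$ (Theorem \ref{thm:lower}).
\end{enumerate}
The last two results are a smoothed analysis in the sense of Spielman and Teng \cite{ST}. The square root has a simple origin. A wrong active set can travel along a chain of $m$ nodes, one node per step, if these nodes approach degeneracy geometrically. Such a chain has probability about $e^{-Cm^2}$, and the free boundary offers a power of $1/h$ places for it.

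Section \ref{sec:fe} introduces the discretization. Section \ref{sec:pdas} treats convergence of Phase-II, and Section \ref{sec:random} its iteration count. Section \ref{sec:ex} compares the result with worst-case data and with mass lumping, and Section \ref{sec:end} concludes. One technical proof is given in the Appendix.

Let $S=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions, and let $\Pi$ be the pointwise projection onto $[a,b]$. The optimal control satisfies
\[
u^*=\Pi q^*,\qquad q^*=\alpha^{-1}S\bigl(y_d-S(u^*+y_c)\bigr),
\]
where $\alpha q^*$ is the adjoint state. We impose the following conditions.

\begin{assumption}\label{as:q}
{\rm(i)} The function $q^*$ is Lipschitz continuous, and
\[
|\{x\in\Omega:\dist(q^*(x),\{a,b\})\le t\}|\le Ct\qquad\text{for all }t>0.
\]
{\rm(ii)} There is a point of $\Omega$ at which $q^*\in\{a,b\}$, and near which $q^*$ is $C^1$ with nonzero gradient.
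\end{assumption}

Part (ii) is used only for lower bounds. By symmetry we take the value at this point to be $a$. Both parts hold for $q^*=2\sin(\pi x_1)\sin(\pi x_2)$ on the unit square with $[a,b]=[0.3,1]$, which gives the optimal control of the second example in \cite{SY}.

Positive constants $c,C$ may depend on \eqref{P}, on the constants in our assumptions and on fixed parameters. They never depend on $h$, on the perturbation $g$ below, or on the starting point.

\section{Finite element approximation}\label{sec:fe}
We use continuous piecewise linear functions vanishing on $\partial\Omega$, and identify them with their vectors of values at the interior nodes $x_1,\dots,x_N$. In vector expressions, $q^*$ denotes $(q^*(x_i))_i$. Let $S_h$ be the Galerkin approximation of $S$, and $R_h$ the Ritz projection.

\begin{assumption}\label{as:mesh}
The simplicial meshes are conforming, shape regular and quasi-uniform, with maximal element diameter $h$. Moreover, $\|q^*-R_hq^*\|_{L^\infty}\le Ch$.
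\end{assumption}

The standard estimates \cite{BS}
\begin{equation}\label{eq:fe}
\|(S-S_h)z\|_{L^2}+h^{n/2}\|(S-S_h)z\|_{L^\infty}\le Ch^2\|z\|_{L^2},\qquad
\|S_hz\|_{L^\infty}\le C\|z\|_{L^2}
\end{equation}
show that the last condition in Assumption \ref{as:mesh} is automatic for $n=2$.

Let $M$ be the mass matrix and $W$ the diagonal matrix of its row sums, so that $ch^n\le W_{ii}\le Ch^n$. Then $M\preceq W\preceq(n+2)M$. The first inequality is diagonal dominance of $W-M$, and the second follows from the element matrices \cite{W}. Set
\[
\langle z,z'\rangle=z^\top Wz',\qquad \|z\|=\langle z,z\rangle^{1/2},\qquad B=W^{-1}M,\qquad T=\alpha^{-1}BS_h^2 .
\]
The norm $\|\cdot\|$ is uniformly equivalent to the $L^2$ norm. The matrix $B$ is self-adjoint for $\langle\cdot,\cdot\rangle$, has spectrum in $[1/(n+2),1]$, and has row sums one. We have $B_{ij}\ge c_B>0$ if the nodes $i,j$ coincide or are adjacent, and $B_{ij}=0$ otherwise. The matrix $T$ is self-adjoint and positive semidefinite, and
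\begin{equation}\label{eq:T}
\|Tz\|_\infty\le C\|z\|.
\end{equation}

For $g\in\mathbb R^N$ we study the problem
\begin{equation}\label{Ph}
\min_{u\in[a,b]^N}\ \frac12\|S_h(u+y_c)-y_d\|_{L^2}^2+\frac\alpha2u^\top Mu-\alpha\langle g,u\rangle .\tag{P$_h$}
\end{equation}
The case $g=0$ is the discrete problem of \cite{SY}, and any other $g$ amounts to a change of the discrete desired state. Put
\[
q_h(u)=\alpha^{-1}S_h\bigl(y_d-S_h(u+y_c)\bigr),\qquad G(u)=B(q_h(u)-u)+g,\qquad H=h+\|g\|_\infty .
\]
The gradient of the cost for $\langle\cdot,\cdot\rangle$ is $-\alpha G$, and $G(u)-G(u')=-(B+T)(u-u')$. The solution $u_h$ of \eqref{Ph} is characterized by
\begin{equation}\label{eq:w}
u_h=\Pi w,\qquad w:=u_h+G(u_h).
\end{equation}

To localize estimates we use exponential weights, in the spirit of the decay estimates for the $L^2$ projection in \cite{DDW}. Let $\dist(i,j)=|x_i-x_j|/h$, $\eta=1/100$, and
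\[
\|z\|_j^2=h^{-n}\sum_iW_{ii}\,e^{-2\eta\dist(i,j)}z_i^2 .
\]
At most $CD^n$ nodes lie within distance $D\ge1$ of $j$. Hence
\begin{equation}\label{eq:weights}
\begin{gathered}
c|z_j|\le\|z\|_j\le C\max_i\frac{|z_i|}{1+\dist(i,j)},\\
\|z\|_j\le Ce^{-\eta D/2}\|z\|_\infty\quad\text{if $z$ vanishes within distance $D$ of $j$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\hat B$ be obtained from $B$ by conjugating with a diagonal sign matrix and taking a principal submatrix. Let $\kappa=\frac{n+3}{2(n+2)}$. Then, for every node $j$,
\begin{equation}\label{eq:disc}
\|(\hat B-\kappa I)z\|_j\le0.7\,\kappa\|z\|_j .
\end{equation}
If $f=\hat Be+\psi$ and $e_if_i\le\rho_i(|e_i|+|f_i|)$ for all $i$, where $\rho\ge0$, then
\begin{equation}\label{eq:stab}
\|e\|_j+\|f\|_j\le C(\|\rho\|_j+\|\psi\|_j).
\end{equation}
Estimate \eqref{eq:stab} also holds in the norms $\|\cdot\|_\infty$ and $\|\cdot\|$. In the norm $\|\cdot\|$ it remains valid with $B+T$ in place of $B$.
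\end{lemma}

\begin{proof}
The spectral bounds give $\|B-\kappa I\|\le\frac{n+1}{n+3}\kappa\le\frac23\kappa$. Let $E=\operatorname{diag}(e^{-\eta\dist(i,j)})_i$. The entries of $EBE^{-1}-B$ are bounded in modulus by those of $(e^\eta-1)B$. So this matrix has norm at most $e^\eta-1<\kappa/30$, which proves \eqref{eq:disc} for $B$. Sign changes and coordinate projections do not increase $\|\cdot\|_j$, so \eqref{eq:disc} holds for $\hat B$.

By \eqref{eq:disc}, $\hat B$ is bounded and coercive in the inner product of $\|\cdot\|_j$. Thus
\[
0.3\,\kappa\|e\|_j^2\le\|\rho\|_j(\|e\|_j+\|f\|_j)+\|\psi\|_j\|e\|_j,\qquad \|f\|_j\le C\|e\|_j+\|\psi\|_j .
\]
Young's inequality gives \eqref{eq:stab}, and \eqref{eq:weights} gives the maximum norm version. Both $B$ and $B+T$ are bounded and coercive for $\|\cdot\|$, so the same argument proves the rest.
\end{proof}

The \emph{slack} of node $i$ is $s_i=\dist(w_i,\{a,b\})$. It vanishes exactly when strict complementarity fails at that node. We write $1_R$ for multiplication by the indicator of a set $R$ of nodes.

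\begin{proposition}\label{prop:loc}
We have
\begin{equation}\label{eq:adj}
\|q_h(u_h)-q^*\|_\infty\le C(h+\|g\|).
\end{equation}
If $R$ is a possibly empty set of nodes on which $q^*\le a$ and $g\le0$, then
\begin{equation}\label{eq:wloc}
\|w-q^*-1_Rg\|_j\le C\bigl(h+\|g\|+\|1_{R^c}g\|_j\bigr)\qquad\text{for all }j.
\end{equation}
In particular, for all $j$ and all $t\ge0$,
\begin{equation}\label{eq:slack}
\|w-q^*\|_\infty\le CH,\qquad \|s\|_j\le C(s_j+H),\qquad \sum_{i:\,s_i\le t}W_{ii}\le C(t+H).
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar u$ be the vector $\Pi q^*$, so that $\|\bar u-u^*\|_{L^1}\le Ch$. We have
\[
\alpha(q_h(\bar u)-R_hq^*)=S_h(S-S_h)(u^*+y_c)+S_h^2(u^*-\bar u).
\]
By \eqref{eq:fe} and duality, $S_h^2$ is uniformly bounded from $L^1$ to $L^\infty$. Also, $B$ averages over adjacent nodes and $q^*-\Pi q^*$ is Lipschitz. Therefore
\begin{equation}\label{eq:cons}
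\|q_h(\bar u)-q^*\|_\infty+\|(I-B)(q^*-\bar u)\|_\infty\le Ch .
\end{equation}

Put $e=u_h-\bar u$ and $f=(q^*-\bar u+1_Rg)-G(u_h)$. The vectors $q^*-\bar u+1_Rg$ and $G(u_h)$ lie in the normal cones of $[a,b]^N$ at $\bar u$ and at $u_h$, respectively. Hence $e_if_i\le0$ for all $i$. Moreover,
\begin{align*}
f&=(B+T)e+(I-B)(q^*-\bar u)+B(q^*-q_h(\bar u))-1_{R^c}g\\
&=Be+(I-B)(q^*-\bar u)+B(q^*-q_h(u_h))-1_{R^c}g .
\end{align*}
Apply Lemma \ref{lem:stab} with $\rho=0$. The first line, with $R=\emptyset$, gives $\|e\|\le C(h+\|g\|)$. Together with \eqref{eq:fe} and \eqref{eq:cons}, this yields \eqref{eq:adj}. The second line then gives \eqref{eq:wloc}, since $e-f=w-q^*-1_Rg$.

Taking $R=\emptyset$ gives the first bound in \eqref{eq:slack}. So $s$ differs by at most $CH$ from the Lipschitz function $\dist(q^*,\{a,b\})$, and the second bound follows from \eqref{eq:weights}. If $s_i\le t$, this function is at most $t+CH$ on the support of the $i$th basis function, whose integral is at least $W_{ii}$. Assumption \ref{as:q}(i) gives the third bound.
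\end{proof}

\section{The PDAS method for discretized problems}\label{sec:pdas}
The following algorithm is the Phase-II method of \cite{SY}, with the state and the adjoint state eliminated.

\medskip
\noindent\textbf{Algorithm 1: PDAS method for \eqref{Ph}}

\noindent Fix $c_0>0$. Choose $u^0\in\mathbb R^N$, and set $\mu^0=0$ and $k=0$.
\begin{description}
\item[Step 1] Set $\A_a^{k+1}=\{i:\mu_i^k+c_0(u_i^k-a)<0\}$ and $\A_b^{k+1}=\{i:\mu_i^k+c_0(u_i^k-b)>0\}$.
\item[Step 2] Find $u^{k+1}$ and $\mu^{k+1}=\alpha WG(u^{k+1})$ such that $u^{k+1}=a$ on $\A_a^{k+1}$, $u^{k+1}=b$ on $\A_b^{k+1}$, and $\mu^{k+1}=0$ at all other nodes.
\item[Step 3] Increase $k$ by one and return to Step 1.
\end{description}

Step 2 is uniquely solvable because $B+T$ is positive definite. Let $k_*$ be the first $k\ge1$ with $u^k=u_h$. We call the start \emph{$\delta$-accurate} if $\|u^0-q^*\|_\infty\le\delta$.

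If Phase-I returns a control $z$, we take $u^0=q_h(z)$. In other words, the first active sets are read from the adjoint state of $z$, as in the smoothing step of \cite{U}. By \eqref{eq:fe} and \eqref{eq:adj}, this start is $\delta$-accurate with
\begin{equation}\label{eq:hand}
\delta\le C(\|z-u_h\|+h+\|g\|).
\end{equation}
No other property of Phase-I will be used.

\subsection{Decay of the defect}
Let $\beta_i\in\{a,b\}$ be a bound nearest to $w_i$. Let $\sigma$ be the diagonal matrix with $\sigma_i=1$ if $\beta_i=a$ and $\sigma_i=-1$ otherwise. We use the variables
\[
v=\sigma(u-\beta),\qquad\lambda=-\sigma G(u).
\]
Their values $v^\circ,\lambda^\circ$ at $u_h$ satisfy, componentwise,
\[
0\le v^\circ\le(b-a)/2,\qquad\lambda^\circ\ge0,\qquad v^\circ\lambda^\circ=0,\qquad v^\circ+\lambda^\circ=s .
\]
Ignoring the farther bound at each node turns Algorithm 1 into the \emph{one-sided iteration}
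\begin{equation}\label{eq:one}
v^k=0\text{ on }\A^k,\qquad\lambda^k=0\text{ off }\A^k,\qquad\A^{k+1}=\{i:v_i^k<\lambda_i^k\},
\end{equation}
with $\A^1=\{i:\sigma_i(u_i^0-\beta_i)<0\}$. We analyze \eqref{eq:one}, and then verify that it coincides with Algorithm 1.

The errors $e^k=v^k-v^\circ$ and $f^k=\lambda^k-\lambda^\circ$ satisfy $f^k=\sigma(B+T)\sigma e^k$. Define the \emph{defect} by
\[
d^k=v^\circ\text{ on }\A^k,\qquad d^k=\lambda^\circ\text{ off }\A^k .
\]
Thus $d_i^k=s_i$ if node $i$ is misclassified at step $k$, and $d_i^k=0$ otherwise. We have $e^k=-d^k$ on $\A^k$ and $f^k=-d^k$ off $\A^k$. Also $v^k\le0$ on $\A^{k+1}$ and $\lambda^k\le0$ off $\A^{k+1}$. Hence
\begin{equation}\label{eq:dd}
\max\{d_i^k,d_i^{k+1}\}\le|e_i^k|+|f_i^k| .
\end{equation}
Finally, put $t_k=\|d^k\|_\infty$ and $\varphi_k=\|T\sigma e^k\|_\infty$.

The next proposition is proved in the Appendix. Its last estimate says that the defect near any node decays geometrically, up to the $L^2$ norm of the whole defect.

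\begin{proposition}\label{prop:key}
Let $\theta=\sqrt{49/51}$. For any $\A^1$, all $k\ge1$, $l\ge0$ and all nodes $j$, the iteration \eqref{eq:one} satisfies
\begin{gather}
c\|d^k\|\le\|e^k\|\le C\|d^k\|,\qquad\|d^{k+1}\|+\varphi_k\le C\|d^k\|,\label{eq:k1}\\
t_{k+1}\le\|e^k\|_\infty+\|f^k\|_\infty\le Ct_k,\label{eq:k2}\\
\|d^{k+l}\|_j\le C\theta^l\|d^k\|_j+C\max_{k\le k'\le k+l}\|d^{k'}\| .\label{eq:k3}
\end{gather}
\end{proposition}

\subsection{Convergence results of Phase-II}

\begin{theorem}\label{thm:mesh}
There are $\delta_0>0$ and $\vartheta\in(0,1)$, independent of $h$ and $g$, with the following property. If the start is $\delta$-accurate and $\delta+H\le\delta_0$, then Algorithm 1 coincides with \eqref{eq:one}, $k_*$ is finite, and
\begin{equation}\label{eq:lin}
t_k+\|u^k-u_h\|_\infty\le C(\delta+H)\vartheta^k\qquad(k\ge1).
\end{equation}
Moreover, there is $\bar k\le C\log\log(1/h)$ such that
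\begin{equation}\label{eq:fast}
\|u^k-u_h\|\le CH^{3/2}\vartheta^{k-\bar k}\qquad(k\ge\bar k).
\end{equation}
\end{theorem}

For the unperturbed problem $H=h$. By \eqref{eq:hand}, the hypothesis then holds on all sufficiently fine meshes once Phase-I meets a fixed $L^2$ tolerance.

\begin{proof}
We first consider \eqref{eq:one}. The defect $d^k$ is supported where $s_i\le t_k$, so \eqref{eq:slack} gives
\begin{equation}\label{eq:dL2}
\|d^k\|\le Ct_k(t_k+H)^{1/2},\qquad\|d^k\|_j\le C\min\{t_k,s_j+H\}.
\end{equation}
By \eqref{eq:k1}, \eqref{eq:k3} and \eqref{eq:weights}, we can therefore fix an integer $L$, independent of $h$ and $g$, such that for all $k$ and $j$
\begin{align}
\|d^{k+L}\|_j&\le\tfrac14\|d^k\|_j+C\|d^k\|,\label{eq:block}\\
d_j^{k+L}&\le\tfrac18\min\{t_k,s_j+H\}+C\|d^k\| .\notag
\end{align}
If $t_{k+L}>0$, choose $j$ with $d_j^{k+L}=s_j=t_{k+L}$. Since $\min\{t_k,s_j+H\}\le s_j+\min\{t_k,H\}$, the term $s_j$ can be absorbed on the left. This gives
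\begin{equation}\label{eq:rec}
t_{k+L}\le\tfrac14\min\{t_k,H\}+C_1t_k(t_k+H)^{1/2}.
\end{equation}

If $d_i^1>0$, then $\beta_i$ lies between $u_i^0$ and $w_i$. Thus $t_1\le\|u^0-w\|_\infty\le\delta+CH$. Choose $\delta_0$ so small that $C_1(t_1+H)^{1/2}\le1/4$. Put $k_l=1+lL$ and $\tau_l=t_{k_l}$. Induction in \eqref{eq:rec} gives
\begin{equation}\label{eq:half}
\tau_{l+1}\le\tau_l/2 .
\end{equation}
With \eqref{eq:k2}, this proves \eqref{eq:lin} for $\vartheta=2^{-1/L}$. Since $t_k$ has only finitely many possible values, it eventually vanishes, and then $u^k=u_h$.

As long as $\tau_{l+1}>H$, \eqref{eq:rec} gives $\tau_{l+1}\le2C_1\tau_l^{3/2}$, that is,
\[
4C_1^2\tau_{l+1}\le(4C_1^2\tau_l)^{3/2}.
\]
Since $4C_1^2\tau_0\le1/4$ and $H\ge h$, we obtain $\tau_l\le H$ for some $l\le C\log\log(1/h)$. Take $\bar k=k_l$. Then \eqref{eq:fast} follows from \eqref{eq:half}, \eqref{eq:k1}, \eqref{eq:k2} and \eqref{eq:dL2}.

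It remains to check that Algorithm 1 never activates a farther bound. At the first step this follows from $\|u^0-w\|_\infty<(b-a)/2$. Later, activation would require
\[
v_i^k-(\alpha W_{ii}/c_0)\lambda_i^k>b-a .
\]
For small $\delta_0$ we have $\alpha W_{ii}\le c_0$. The left side is then at most $(b-a)/2+|e_i^k|+|f_i^k|\le(b-a)/2+C\delta_0$, which is less than $b-a$ for small $\delta_0$.
\end{proof}

\section{Iteration count for randomly perturbed problems}\label{sec:random}
Fix $\varepsilon>0$. In this section
\[
g=\varepsilon h\xi,\qquad\ell=\log(1/h),
\]
where $\xi_1,\dots,\xi_N$ are independent standard Gaussian variables. The noise thus has the order of the variation of $q^*$ between adjacent nodes. All statements concern sufficiently small $h$. By a union bound and Chebyshev's inequality, with probability $1-O(h)$,
\begin{equation}\label{eq:good}
H\le Ch\sqrt\ell,\qquad\|g\|\le Ch .
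\end{equation}

\subsection{The upper bound}
The first lemma shows that small slacks are at most as frequent as they would be for independent variables.

\begin{lemma}\label{lem:anti}
For every set $J$ of nodes and every $t>0$,
\[
\mathbb P(s_i\le th\text{ for all }i\in J)\le(Ct)^{|J|}.
\]
\end{lemma}

\begin{proof}
Condition on $g$ outside $J$, and fix $\hat\beta\in\{a,b\}^J$. Let $\hat u$ solve \eqref{Ph} under the extra constraint $u_J=\hat\beta$. It does not depend on $g_J$. Put $\hat g=B(\hat u-q_h(\hat u))$, so that $G(\hat u)=g-\hat g$.

Suppose that $s_i\le th$ and $\beta_i=\hat\beta_i$ for all $i\in J$. Let
\[
e=u_h-\hat u,\qquad f=(B+T)e=G(\hat u)-G(u_h).
\]
Outside $J$, the two optimality conditions give $e_if_i\le0$. On $J$ we have $|e_i|+|G(u_h)_i|=s_i\le th$. Apply Lemma \ref{lem:stab} with $\rho=th$ on $J$ and $\rho=0$ elsewhere. Since the $W_{ii}$ are comparable, $f$ has Euclidean norm at most $Cth|J|^{1/2}$.

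Hence $g_J$ lies in a Euclidean ball of radius $Cth|J|^{1/2}$ about the fixed point $\hat g_J$. This ball has volume at most $(Cth)^{|J|}$, and the density of $g_J$ is at most $(\varepsilon h)^{-|J|}$. Summing over the $2^{|J|}$ choices of $\hat\beta$ completes the proof.
\end{proof}

The second lemma counts geometrically decreasing subset sums. This device comes from Radzik's analysis of the discrete Newton method \cite{R}, where it is credited to Goemans. We need only an elementary case.

\begin{lemma}\label{lem:sums}
Consider a sequence of positive subset sums of $p$ nonnegative numbers. If each term is less than half of the preceding one, then the sequence has at most $p$ terms.
\end{lemma}

\begin{proof}
Order the numbers as $z_1\ge\dots\ge z_p$, and put $Z_i=z_i+\dots+z_p$ and $Z_{p+1}=0$. A subset sum in $(Z_{i+1},Z_i]$ contains a summand of size at least $z_i$. It is therefore at least $\max\{z_i,Z_{i+1}\}\ge Z_i/2$. So each of these $p$ intervals contains at most one term of the sequence.
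\end{proof}

\begin{theorem}\label{thm:upper}
With probability $1-O(h)$,
\[
k_*\le C\sqrt{\log(1/h)}
\]
simultaneously for all $\delta_0/2$-accurate starts.
\end{theorem}

\begin{proof}
Let $m=\lceil4\sqrt\ell\,\rceil$, and for each node $j$ let
\[
J_j=\{i:\dist(i,j)\le2\ell/\eta,\ s_i\le2^{-m}h\}.
\]
By Lemma \ref{lem:anti}, the probability that some $J_j$ has at least $m$ elements is at most
\[
N(C\ell^n2^{-m})^m\le N2^{-m^2/2}\le Ch .
\]
The probability that some $s_i\le h^{n+2}$ is at most $CNh^{n+1}\le Ch$. So we may assume \eqref{eq:good} and
\begin{equation}\label{eq:gap}
|J_j|<m\ \text{ for all }j,\qquad\min_is_i>h^{n+2}.
\end{equation}
These events do not involve the start.

We use the notation of the proof of Theorem \ref{thm:mesh}. There we reached $\tau_l\le H$ with $l\le C\log\ell$. By \eqref{eq:half} and \eqref{eq:good}, there is $l_1\le Cm$ with $\tau_{l_1}\le2^{-m}h$. We claim that
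\begin{equation}\label{eq:claim}
\tau_{l+m}\le h^{1/3}\tau_l\qquad(l\ge l_1).
\end{equation}

Fix $l\ge l_1$ and a node $j$. For $p\ge l$ put $\Sigma_p=\|1_{J_j}d^{k_p}\|_j$. Since $\tau_p\le\tau_l\le2^{-m}h$, every node outside $J_j$ with nonzero defect is farther than $2\ell/\eta$ from $j$. Thus \eqref{eq:weights} and \eqref{eq:dL2} give
\[
\|1_{J_j^c}d^{k_p}\|_j\le Ch\tau_l,\qquad\|d^{k_p}\|\le CH^{1/2}\tau_l .
\]
Now \eqref{eq:block} yields
\[
\Sigma_{p+1}\le\tfrac14\Sigma_p+\zeta,\qquad\zeta=CH^{1/2}\tau_l .
\]
If $\Sigma_p\le4\zeta$, the same holds for all later indices. Otherwise $\Sigma_{p+1}<\Sigma_p/2$. Each $\Sigma_p^2$ is a subset sum of the fixed numbers
\[
h^{-n}W_{ii}e^{-2\eta\dist(i,j)}s_i^2,\qquad i\in J_j,
\]
and there are fewer than $m$ of these. Lemma \ref{lem:sums} therefore forces $\Sigma_{l+m}\le4\zeta$.

If node $j$ has a nonzero defect at step $k_{l+m}$, then $j\in J_j$, and this defect is at most $C\Sigma_{l+m}\le CH^{1/2}\tau_l\le h^{1/3}\tau_l$. This proves \eqref{eq:claim}.

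Applying \eqref{eq:claim} $3(n+1)$ times gives $\tau_l\le h^{n+2}$ for some $l\le Cm$. By \eqref{eq:gap}, $\tau_l=0$. Hence $k_*\le k_l\le Cm$.
\end{proof}

\subsection{The lower bound}
A \emph{chain} is a sequence $P=(i_0,\dots,i_m)$ of distinct nodes in which two nodes are adjacent exactly when they are consecutive. Its \emph{ring} $R$ consists of all other nodes adjacent to a node of $P$.

\begin{lemma}\label{lem:path}
For each $C_0>0$ there is a chain whose endpoints are at Euclidean distance at least $c$, and such that $a-Ch\le q^*<a-C_0h$ on the chain and its ring.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the Lipschitz constant of $q^*$. By Assumption \ref{as:q}(ii) and the implicit function theorem, the level set $\{q^*=a-(C_0+1+2\Lambda)h\}$ contains an arc whose diameter and distance from $\partial\Omega$ are bounded below. The vertices of the simplices meeting this arc induce a connected subgraph of the mesh graph. A shortest path in this subgraph between two distant vertices is a chain. The chain and its ring lie within Euclidean distance $2h$ of the arc.
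\end{proof}

The next lemma describes how a misclassification travels along a chain.

\begin{lemma}\label{lem:chain}
The following holds for all $\gamma\in(0,\gamma_0]$, where $\gamma_0>0$ is independent of $h$ and $m$. Let $P$ be a chain with ring $R$. Suppose that
\[
\sigma=1\text{ on }P\cup R,\qquad v^\circ=0\text{ on }(P\cup R)\setminus\{i_0\},\qquad\lambda^\circ_{i_0}=0,
\]
and that $0<s_{i_{p+1}}\le\gamma s_{i_p}$ for $0\le p<m$. Let $i_l$, with $l<m$, be the first node of $P$ at which $d^k\ne0$. If $R\subset\A^k$ and $\varphi_k\le\gamma s_{i_l}$, then $i_{l+1}$ is the first node of $P$ at which $d^{k+1}\ne0$.
\end{lemma}

\begin{proof}
We index the nodes of $P$ by $0,\dots,m$. Since $e^k=0$ on $R$, on $P$ we have $f^k=B_Pe^k+\psi$. Here $B_P$ is the tridiagonal principal submatrix of $B$, and $\|\psi\|_\infty\le\gamma s_l$.

Let $\hat d$ equal $s_l$ at node $l$ and zero elsewhere. Define $\hat e,\hat f$ on $P$ by
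\[
\hat f=B_P\hat e,\qquad\hat e=-\hat d\text{ on }\A^k,\qquad\hat f=-\hat d\text{ off }\A^k .
\]
Since $|d^k-\hat d|\le\gamma s_l$ on $P$, Lemma \ref{lem:stab} gives, at every node of $P$,
\begin{equation}\label{eq:cmp}
|e^k-\hat e|+|f^k-\hat f|\le C\gamma s_l,\qquad|e^k|+|f^k|\le Cs_l .
\end{equation}

\emph{Nodes $p<l$.} By \eqref{eq:dd} and \eqref{eq:cmp}, $d_p^{k+1}\le C\gamma s_p<s_p$. Hence $d_p^{k+1}=0$.

\emph{Node $l$.} The products $\hat e_p\hat f_p$ vanish for $p\ne l$, and $B_P$ has spectrum in $[1/5,1]$. Thus
\[
W_{ll}\hat e_l\hat f_l=\langle\hat e,B_P\hat e\rangle\ge\max\{\|\hat f\|^2,\|\hat e\|^2/5\}.
\]
If $l=0$, the node is active, $\hat e_0=-s_0$, and $\hat f_0\le-s_0/5$. By \eqref{eq:cmp}, $\lambda_0^k<0$, and the node becomes inactive. If $l\ge1$, the node is inactive, $\hat f_l=-s_l$, and $\hat e_l\le-s_l$. Then $v_l^k<0$, and the node becomes active. In both cases $d_l^{k+1}=0$ and $\hat e_l\le-s_l$.

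\emph{Node $l+1$.} If it is active, then $\hat e$ vanishes beyond node $l$, so $\hat f_{l+1}=B_{l+1,l}\hat e_l\le-c_Bs_l$. If it is inactive, let $F$ be the set of inactive nodes beyond $l$. Then
\[
\hat e_{l+1}=-(B_F^{-1})_{l+1,l+1}B_{l+1,l}\hat e_l\ge c_Bs_l,
\]
because $B_F^{-1}$ is self-adjoint with spectrum in $[1,5]$. In both cases $\hat e_{l+1}-\hat f_{l+1}\ge c_Bs_l$. By \eqref{eq:cmp},
\[
v_{l+1}^k-\lambda_{l+1}^k\ge-s_{l+1}+(c_B-C\gamma)s_l>0 .
\]
So the node is inactive at step $k+1$, and $d_{l+1}^{k+1}=s_{l+1}>0$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $C_0>0$ there is $c>0$ such that, with probability $1-O(h)$,
\[
k_*\ge c\sqrt{\log(1/h)}
\]
simultaneously for all starts satisfying
\begin{equation}\label{eq:starts}
\|u^0-q^*\|_\infty\le C_0h\qquad\text{or}\qquad\|u^0-q^*-g\|_\infty\le C_0h .
\end{equation}
\end{theorem}

By \eqref{eq:hand} and \eqref{eq:good}, for large $C_0$ this covers $u^0=q_h(z)$ and $u^0=q_h(z)+g$ for every Phase-I output with $\|z-u_h\|\le h$, including $z=u_h$. For these starts, Theorems \ref{thm:upper} and \ref{thm:lower} determine the order of $k_*$.

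\begin{proof}
Let $m=\lfloor c_1\sqrt\ell\rfloor$, with $c_1>0$ chosen below, and let $\gamma_1=\gamma_0/8$.

\emph{Step 1: removal of the long-range dependence.}
By strong convexity, $g\mapsto u_h$ is Lipschitz in $\|\cdot\|$, uniformly in $h$. By \eqref{eq:T}, each component of $Bq_h(u_h)$ is therefore a function of $\xi$ with Euclidean Lipschitz constant at most $Ch^{1+n/2}\le Ch^2$. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ \cite[Theorem 5.6]{BLM}. Put $\bar q=\mathbb E\,Bq_h(u_h)$. With probability $1-O(h)$ we then have
\begin{equation}\label{eq:conc}
\|Bq_h(u_h)-\bar q\|_\infty\le h^{3/2}.
\end{equation}
Also $\|\bar q-q^*\|_\infty\le Ch$ by \eqref{eq:adj}. The vector $\chi=\bar q+g-a$ has independent Gaussian components with standard deviation $\varepsilon h$.

\emph{Step 2: a rare configuration occurs somewhere.}
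Take the chain of Lemma \ref{lem:path}. Along it, $\dist$ from the first node changes by at most one per edge. We can thus select at least $c/(hm)$ subchains $P=(i_0,\dots,i_m)$ whose first nodes have mutual distances greater than $4m$. For each of them, with ring $R$, consider the following event.
\begin{itemize}
\item[(a)] There are $\hat s_0\in[m^{1/4}h,2m^{1/4}h]$ and $\hat s_l\in[\gamma_1^lh,2\gamma_1^lh]$, $1\le l\le m$, such that $\chi=B_P\hat v-\hat\lambda$ on $P$, where $\hat v=(\hat s_0,0,\dots,0)$ and $\hat\lambda=(0,\hat s_1,\dots,\hat s_m)$.
\item[(b)] $g_i\le-m^{1/2}h$ for all $i\in R$.
\item[(c)] $|g_i|\le m^{1/4}h$ at all other nodes within distance $m$ of $P$.
\end{itemize}
The three conditions involve disjoint sets of variables, and so do the events for different subchains.

The linear map $\hat s\mapsto B_P\hat v-\hat\lambda$ is triangular, with determinant of modulus at least $c_B$. So the set in (a) has volume at least $c_Bh^{m+1}\gamma_1^{m(m+1)/2}$. On this set all components of $\chi$ are $O(h)$, except for two that are $O(m^{1/4}h)$. Their means are $O(h)$. The density on the set is therefore at least $h^{-m-1}e^{-Cm}$, and (a) has probability at least $e^{-Cm^2}$.

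Condition (b) concerns at most $Cm$ variables, each of which complies with probability at least $e^{-Cm}$. Condition (c) has probability at least $1-Cm^ne^{-c\sqrt m}\ge1/2$. The whole event thus has probability at least $e^{-C_2m^2}$, with $C_2$ independent of $c_1$.

Choose $c_1^2=1/(2C_2)$. This probability is then at least $h^{1/2}$, and all subchains fail with probability at most $\exp(-ch^{-1/2}/m)\le h$. From now on we assume \eqref{eq:good} and \eqref{eq:conc}, and fix a subchain satisfying (a)--(c).

\emph{Step 3: the solution near the chain.}
Let $j\in R$. By (a), (c), \eqref{eq:weights} and \eqref{eq:good},
\[
\|1_{R^c}g\|_j\le Cm^{1/4}h+Ce^{-\eta m/2}h\sqrt\ell\le Cm^{1/4}h .
\]
We have $s_i\le|w_i-a|$ and $|q^*(x_i)-a|\le Ch(1+\dist(i,j))$ for all $i$. So \eqref{eq:wloc} and (b) give
\begin{equation}\label{eq:ring}
w_j\le a-\tfrac12m^{1/2}h,\qquad\|1_{R^c}s\|_j\le Cm^{1/4}h .
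\end{equation}
In particular $u_h=a$ on $R$. By \eqref{eq:slack}, $\sigma=1$ on $P\cup R$.

Since $B$ has row sums one, \eqref{eq:conc} gives $\lambda^\circ=B_Pv^\circ-\chi+O(h^{3/2})$ on $P$. Both $(v^\circ,\lambda^\circ)$ and $(\hat v,\hat\lambda)$ are nonnegative and complementary, so $(v^\circ-\hat v)_i(\lambda^\circ-\hat\lambda)_i\le0$. Lemma \ref{lem:stab} shows that the two pairs differ by $O(h^{3/2})$ on $P$ in the maximum norm.

For small $h$ we have $\gamma_1^m\ge h^{1/10}$. Therefore $v^\circ_{i_0}>0$, $\lambda^\circ_{i_l}>0$ for $l\ge1$, and $\hat s_l/2\le s_{i_l}\le2\hat s_l$. The hypotheses of Lemma \ref{lem:chain} on the solution thus hold with $\gamma=\gamma_0$.

\emph{Step 4: the iteration.}
A start satisfying \eqref{eq:starts} is $CH$-accurate. By Theorem \ref{thm:mesh}, \eqref{eq:k1} and \eqref{eq:dL2},
\[
\|d^k\|+\varphi_k\le CH^{3/2}\le h^{5/4}\le\gamma_0s_{i_m}\qquad\text{for all }k .
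\]
For either kind of start, $u^0<a$ on $R$, so $d^1\le1_{R^c}s$. For $j\in R$, \eqref{eq:k3} and \eqref{eq:ring} give $d_j^k\le Cm^{1/4}h<s_j$. Hence $d_j^k=0$. Since $\lambda_j^\circ>0$, this means that $R\subset\A^k$ for all $k$.

For a start of the first kind, $u^0_{i_0}<a$, so $d^1_{i_0}\ne0$. For a start of the second kind,
\[
u^0_{i_1}-a\ge\chi_{i_1}-Ch\ge c_Bm^{1/4}h-Ch>0,
\]
so $d^1_{i_1}\ne0$. Thus the first misclassified node of $P$ is $i_0$ or $i_1$. By Lemma \ref{lem:chain} it advances by one position per step. Hence $d^k\ne0$ for $k\le m$, and $k_*>m$.
\end{proof}

\section{Examples}\label{sec:ex}
The first example shows that randomness is essential in Theorem \ref{thm:upper}. It also shows that the linear rate in Theorem \ref{thm:mesh} cannot be replaced by a superlinear one that is uniform in $h$ and $g$.

\begin{example}[A worst-case perturbation]\label{ex:worst}
Take the chain $P=(i_0,\dots,i_m)$ of Lemma \ref{lem:path} with $C_0=1$, so that $m\ge c/h$. Fix a small $\gamma\in(0,\gamma_0]$. Define $w$ on $P$ by
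\[
w_{i_0}=a+\gamma h,\qquad w_{i_l}=a-\gamma^{l+1}h\quad(1\le l\le m).
\]
Off $P$, put $w_i=q^*(x_i)$, moved by at most $h$ if necessary so that $\dist(w_i,\{a,b\})\ge h$. Define $g$ by requiring $G(\Pi w)=w-\Pi w$. Then \eqref{eq:w} holds, and $\|g\|_\infty\le Ch$ by \eqref{eq:cons} and \eqref{eq:T}.

Start from $u^0=w$, except that $u^0_{i_0}=a-h$. This start is $Ch$-accurate and misclassifies only $i_0$. Suppose that $d^k$ is supported on $P$, with first nonzero entry at $i_{k-1}$, where $k\le m$. Then $t_k=\gamma^kh$. For small $\gamma$, \eqref{eq:k2} gives $t_{k+1}<h$, so $d^{k+1}$ is again supported on $P$. For small $h$, \eqref{eq:k1} gives $\varphi_k\le Ch^{n/2}t_k\le\gamma t_k$. Lemma \ref{lem:chain} continues the induction. Hence $k_*\ge c/h$, and by \eqref{eq:k1}
\[
ch^{1+n/2}\gamma^k\le\|u^k-u_h\|\le Ch^{1+n/2}\gamma^k\qquad(1\le k\le m).
\]
\end{example}

The second example shows that the growth in Theorem \ref{thm:lower} is caused by the consistent mass matrix.

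\begin{example}[Lumped control cost]
Replace $u^\top Mu$ by $u^\top Wu$ in \eqref{Ph}, so that $G(u)=Bq_h(u)-u+g$. The proofs of \eqref{eq:slack}, \eqref{eq:k1}, \eqref{eq:k2} and Lemma \ref{lem:anti} carry over, with $I+T$ in place of $B+T$. Now $e^k-f^k=-\sigma T\sigma e^k$. A node can therefore be misclassified at step $k+1$ only if $s_i\le\varphi_k$, and
\[
t_{k+1}\le\varphi_k\le Ct_k(t_k+H)^{1/2}.
\]
Let $g$ be as in Section \ref{sec:random}, and let the start satisfy \eqref{eq:starts}. On the event \eqref{eq:good} we have $t_1\le CH\le h^{2/3}$ and $t_{k+1}\le h^{1/3}t_k$, and the farther bounds are never activated. With probability $1-O(h)$ all slacks exceed $h^{n+2}$. Hence $k_*\le3n+5$ with probability $1-O(h)$.
\end{example}

\section{Concluding remarks}\label{sec:end}
We have shown that the two-phase strategy with a consistent mass matrix can switch at a mesh-independent tolerance, and that Phase-II then reaches accuracy $O(h^{3/2})$ in $O(\log\log(1/h))$ steps. Beyond this accuracy, the mass matrix governs the iteration. After a random perturbation of size $h$, exact termination from the starts \eqref{eq:starts} takes $\Theta(\sqrt{\log(1/h)})$ steps, against $O(1)$ with a lumped control cost.

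These results are asymptotic. We have not optimized the constants, and growth this slow need not be visible on the meshes used in \cite{SY}. Theorem \ref{thm:mesh} covers $g=0$, but we do not determine the order of $k_*$ for a fixed unperturbed problem. That number depends on the position of the nodes relative to the free boundary.

\appendix
\section{Proof of Proposition \ref{prop:key}}
\emph{Proof of \eqref{eq:k1} and \eqref{eq:k2}.}
At each node, one of $|e_i^k|$ and $|f_i^k|$ equals $d_i^k$. So Lemma \ref{lem:stab} applies with $\rho=d^k$. Used with $B+T$, it gives $\|e^k\|+\|f^k\|\le C\|d^k\|$. Together with $\|f^k\|\le C\|e^k\|$, \eqref{eq:dd} and \eqref{eq:T}, this proves \eqref{eq:k1}.

Used with $B$ and $\psi=\sigma T\sigma e^k$, the lemma gives
\[
\|e^k\|_\infty+\|f^k\|_\infty\le C(t_k+\varphi_k)\le Ct_k .
\]
With \eqref{eq:dd}, this proves \eqref{eq:k2}.

\emph{A residual comparable to the defect.}
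Let $\omega=\sqrt{0.51}$, so that $\theta=0.7/\omega$ and $\theta^2=\omega^{-2}-1$. With $z_-=\max\{-z,0\}$, define
\[
r^k=\omega(v^k)_-+\kappa^{-1}(\lambda^k)_- .
\]
Since $v^\circ,\lambda^\circ\ge0$, we have $r^k\le C(|e^k|+|f^k|)$. Complementarity gives $e_i^kf_i^k=-v_i^k\lambda_i^\circ-v_i^\circ\lambda_i^k$. This is at most $(\lambda_i^k)_-|e_i^k|$ on $\A^k$, and at most $(v_i^k)_-|f_i^k|$ off $\A^k$. So Lemma \ref{lem:stab} applies both with $\rho=d^k$ and with $\rho=Cr^k$. Using \eqref{eq:dd}, we obtain
\begin{equation}\label{eq:equiv}
\|r^k\|_j\le C(\|d^k\|_j+\varphi_k),\qquad\|d^k\|_j\le C(\|r^k\|_j+\varphi_k).
\end{equation}

\emph{Contraction of the residual.}
Put $X=\omega(v^{k+1}-v^k)$ and $Y=\kappa^{-1}(\lambda^{k+1}-\lambda^k)$. At each node,
\[
Q:=X^2+Y^2-\frac2\omega XY=\Bigl(Y-\frac X\omega\Bigr)^2-\theta^2X^2=\Bigl(X-\frac Y\omega\Bigr)^2-\theta^2Y^2 .
\]
On $\A^{k+1}$ we have $v^k\le0\le\lambda^k$ and $v^{k+1}=0$. Hence
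\[
X=r^k\ge0,\qquad r^{k+1}\le Y_-\le|Y-X/\omega| .
\]
Off $\A^{k+1}$ we have $\lambda^k\le0\le v^k$ and $\lambda^{k+1}=0$. Hence
\[
Y=r^k\ge0,\qquad r^{k+1}\le X_-\le|X-Y/\omega| .
\]
In both cases $(r^{k+1})^2-\theta^2(r^k)^2\le Q$. Summing with the weights gives
\begin{equation}\label{eq:sum}
\|r^{k+1}\|_j^2-\theta^2\|r^k\|_j^2\le\|Y-X/\omega\|_j^2-\theta^2\|X\|_j^2 .
\end{equation}

Let $\Phi=\varphi_k+\varphi_{k+1}$. Then $\kappa Y=\sigma B\sigma X/\omega+\psi$ with $\|\psi\|_\infty\le\Phi$, so \eqref{eq:disc} gives
\[
\|Y-X/\omega\|_j\le\theta\|X\|_j+C\Phi .
\]
At each node one of $X$ and $Y$ equals $r^k$. Lemma \ref{lem:stab}, applied to the increments, therefore gives $\|X\|_j\le C(\|r^k\|_j+\Phi)$. Thus the right side of \eqref{eq:sum} is at most $C\Phi\|r^k\|_j+C\Phi^2$, and
\[
\|r^{k+1}\|_j\le\theta\|r^k\|_j+C(\varphi_k+\varphi_{k+1}).
\]
Iterating this inequality, and using \eqref{eq:equiv} and $\varphi_k\le C\|d^k\|$, proves \eqref{eq:k3}. \qed

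\end{document}
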